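# Exorcising the Exponential: Learning Nonparametric Graphical Models at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the graph of an Ising model takes a number of samples exponential in its width $\lambda$, the total interaction strength at a node. We show that this barrier is absent from the Expxorcist class, in which every node-conditional distribution is an exponential family with an unknown $\beta$-Hölder sufficient statistic. For every $\beta>0$, the graph can be learned in polynomial time from $\mathrm{poly}(\lambda,1/\kappa)\log p$ samples, where $\kappa$ is the interaction strength to be detected. No condition on degree, curvature or mixing is needed. For interactions of order $k$, with $1/2<\beta<1$ and $\lambda/\kappa$ polynomial in $p$, our estimator attains the minimax sample complexity, which is of order $\lambda^{k(2+1/\beta)}\kappa^{-2}\log p$. The exponential returns if the statistic may jump, if it is two-dimensional, or if one must estimate the parameters.

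## 1 Introduction

Consider a random vector $X=(X_1,\dots,X_p)$ with conditional independence graph $G=(V,E)$. We observe $n$ independent copies of $X$ and wish to recover $G$. This paper asks how $n$ must grow when the distribution is nonparametric and the dependence is strong, either because nodes have many neighbors or because the coefficients are large.

For discrete variables the answer is well understood. Ising models and higher-order Markov random fields of width $\lambda$ can be learned efficiently with a sample size proportional to $e^{O(\lambda)}\log p$ [12, 23]. Santhanam and Wainwright [16] showed that the exponential is necessary. Results beyond bounded width use additional structure, such as random couplings [6, 9].

For continuous variables, one line of work fits node-conditional or score matching objectives [21, 24, 25, 26]. It includes the Expxorcist model of Suggala, Kolar and Ravikumar [20], where the sufficient statistics are themselves unknown functions. The guarantees in this line are polynomial in the degree, but they assume incoherence, sparse eigenvalue or restricted strong convexity conditions. The constants in those conditions absorb the effect of strong dependence. Shah, Shah and Wornell [17] removed such conditions for pairwise models with known statistics. Their sample size is exponential in the degree, the scaling they set as the target in view of [16].

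Polynomial guarantees without curvature assumptions are known for rigid parametric families. Gaussian models are one example [13]. For polynomial sufficient statistics, Pabbaraju et al. [14] proved asymptotic bounds polynomial in the dimension and the size of the coefficients, and Smedira et al. [19] gave finite-sample bounds for structure learning. A polynomial is determined by its values on a small box, so its coefficients remain visible when the distribution concentrates. An unknown smooth function has no such property. Optimal nonparametric structure learning has been studied for poly-forests [10], where strong dependence on many neighbors is not the main difficulty.

We show that the whole Expxorcist class, on arbitrary graphs and with interactions of any fixed order, is learnable with polynomial dependence on $\lambda$. We also determine the exponent. The result cannot be reached through parameter estimation, because the statistics and the edge weights both need $e^{\Omega(\lambda)}$ samples to estimate.

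Our approach starts from a simple observation. Strong interactions push a scalar statistic toward one of its extreme values, and a continuous function cannot leave an extreme value without passing through the nearby levels. Every maximal interaction is therefore visible on some small box of polynomial probability. We scan over boxes with a test that stays valid on all of them.

## 2 Density Specification via Conditional Exponential Families

Fix $k\ge2$ and let $V=\{1,\dots,p\}$ with $p\ge 2k$. The Expxorcist densities [20] on $[0,1]^p$ are

$$f(x)\propto\exp\Big\{\sum_{1\le|A|\le k}\theta_A\prod_{u\in A}B_u(x_u)+\sum_{u\in V}C_u(x_u)\Big\},\qquad \int_0^1B_u=0,\quad\int_0^1B_u^2=1. \tag{1}$$

They arise by requiring each node-conditional distribution to be a one-parameter exponential family [1, 24]. The coefficients $\theta_A$ and the statistics $B_u$ are unknown. We also take the log base measures $C_u$ to be unknown.

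For $\beta\le1$, let $[g]_\beta$ be the Hölder seminorm and put $\|g\|_{(\beta)}=\max(\|g\|_\infty,[g]_\beta)$. For $\beta>1$, let $j$ be the largest integer below $\beta$, and let $\|g\|_{(\beta)}$ be the maximum of $\|g\|_\infty,\dots,\|g^{(j)}\|_\infty$ and $[g^{(j)}]_{\beta-j}$.

**Assumption 1.** $\|B_u\|_{(\beta)}\le L$ and $\|C_u\|_{(\beta)}\le L$ for all $u$, where $L\ge1$.

**Assumption 2.** The width is at most $\lambda$: $\sum_{A\ni u}|\theta_A|\le\lambda$ for all $u$.

Call this class $\mathcal P$. Throughout, $K$ and $c$ denote positive constants that depend only on $(k,\beta,L)$ and may change from line to line. We assume $\lambda\ge\lambda_0$ for a large constant $\lambda_0$ of the same kind. This loses nothing in the upper bounds, since $\mathcal P$ grows with $\lambda$.

Write $H(b)=\sum_A\theta_A\prod_{u\in A}b_u$. A mixed difference of $\log f$ in $(x_s,x_t)$ is the product of an increment of $B_s$, an increment of $B_t$, and $\partial_s\partial_tH$. Each $B_u$ ranges over a nondegenerate interval. Hence $\{s,t\}\in E$ exactly when $\theta_A\neq0$ for some $A\supseteq\{s,t\}$.

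**Definition.** A set $A$ with $|A|\ge2$ is a *maximal interaction* if $\theta_A\ne0$ and $\theta_{A'}=0$ for all $A'\supsetneq A$. For $0<\kappa\le1$, let $E_\kappa$ consist of the pairs contained in a maximal interaction with $|\theta_A|\ge\kappa$. An estimate $\hat E$ is *$\kappa$-correct* if $E_\kappa\subseteq\hat E\subseteq E$.

Under the usual condition that all maximal interactions have strength at least $\kappa$, this means $\hat E=E$.

## 3 Conditional Densities at Low Temperature

In this section and the next, $0<\beta\le1$. Smoother models are handled by taking $\beta=1$. Set

$$W=\lambda^{2+1/\beta}\ \ (\beta<1),\qquad W=\lambda^3\log^2\lambda\ \ (\beta=1).$$

Let $\ell$ be the largest power of two with $L\ell^\beta\le1/(4\lambda)$. A *window* is an interval $I\subseteq[0,1]$ of length at least $\ell$ whose endpoints are multiples of $\ell^2$. If $I_-$ and $I_+$ are its left and right halves, define the Haar contrast

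$$D(B,I)=\frac1{|I|}\Big(\int_{I_+}B-\int_{I_-}B\Big).$$

**Lemma 1.** *Let $b^*$ be the minimum or the maximum of $B_u$. There is a window $I$ on which $|B_u-b^*|\le2/\lambda$, and for which $D=D(B_u,I)$ satisfies*

$$|D|\ge\frac{c}{\lambda\log^2\lambda},\qquad \frac{\lambda|I|^{\beta-1}}{D^2}\le KW. \tag{2}$$

**Lemma 2.** *Let $M=4kL^k$ and $|S|\le k$. There is a box $Q=\prod_{u\in S}I_u$ of windows as in Lemma 1 such that*

$$\mathbb P(X_S\in Q)\ge 2^{-k}e^{-M}\prod_{u\in S}|I_u|.$$

*For every $x_{-S}$, the function $\log f(\cdot,x_{-S})$ oscillates by at most $M$ on $Q$.*

These lemmas suggest the rate. In the worst case the box has probability about $\lambda^{-k/\beta}$, and an interaction of strength $\kappa$ changes the log density on it by about $\kappa\lambda^{-k}$. Detecting this change should take about $\lambda^{k/\beta}(\lambda^k/\kappa)^2$ samples.

Two difficulties remain. The position and the side lengths of the box are unknown, so a test must also be valid on boxes where the conditional density is nearly degenerate. The test must also remove the influence of up to $p-2$ other variables, each acting through an unknown function.

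## 4 Localized Conditional Likelihood Estimation

Fix a failure probability $\varepsilon\le1/4$ and put

$$\Lambda=\log\frac{p\lambda}{\kappa\varepsilon},\qquad m=\big\lceil(\lambda^{k+2}/\kappa)^{2/\beta}\big\rceil,\qquad \zeta=m^{-\beta/2},\qquad \Gamma=\begin{cases}1,&\beta>1/2,\\ \sqrt m,&\beta\le1/2.\end{cases}$$

The constants $K_0$ and $K_1$ below depend only on $(k,\beta,L)$ and are fixed in Appendix B. We run one test for every $S\subseteq V$ with $2\le|S|\le k$ and every box $Q=\prod_{u\in S}I_u$ of windows.

**Localization:** Keep the observations with $X_S\in Q$. Rescale each $I_u$ increasingly and affinely to $[0,1]$, and leave the other coordinates unchanged. Write $Y\in[0,1]^p$ for a rescaled observation. Split the kept observations, in order, into two groups of equal size $N$, discarding one if necessary. Skip the box if $N=0$. Define

$$\rho_u=\lambda|I_u|^\beta\in\Big[\frac1{8L},\lambda\Big],\qquad\rho_T=\max_{u\in T}\rho_u,\qquad \eta=\Gamma^k\sqrt{\Lambda/N}+\zeta .$$

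Let $s\in S$ index a shortest side of $Q$.

**Optimization objective:** We fit two conditional densities, for $T=\{s\}$ and for $T=S$, leaving out all interactions that contain $S$. Let $\Phi_T$ consist of the functions

$$\prod_{u\in A}\cos(\pi j_uy_u),\qquad 1\le j_u\le m,\quad|A|\le k,\quad A\cap T\ne\emptyset,\quad A\not\supseteq S.$$

Put $g_\alpha=\sum_{\phi\in\Phi_T}\alpha_\phi\phi$ and $f_\alpha(y_T\mid y_{-T})=e^{g_\alpha(y)}/\int e^{g_\alpha}dy_T$. The objective is convex:

$$\min_\alpha\ \mathbb E\big[-\log f_\alpha(Y_T\mid Y_{-T})\big]\quad\text{s.t.}\quad\|\alpha\|_1\le R_T:=K_0\Gamma^k\rho_T. \tag{3}$$

Let $\hat\alpha_T$ be the average iterate from one pass of exponentiated gradient descent over the first group. Multiplicative weights were used for graphical models in a similar way in [12]. Write

$$\hat q=f_{\hat\alpha_{\{s\}}},\qquad\hat r=\int f_{\hat\alpha_S}\,dy_s .$$

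**Algorithm:** The *orbit* of $y$ consists of the $2^{|S|}$ points obtained by adding $0$ or $1/2$, modulo one, to each coordinate in $S$. Let $\omega(y)=1$ if $\hat q,\hat r\ge c_0:=e^{-M}/4$ on the entire orbit, and let $\omega(y)=0$ otherwise. Define

$$\chi(y)=\prod_{u\in S}\big(2\cdot\mathbf 1\{y_u\ge\tfrac12\}-1\big),\qquad\psi=\frac{\omega\chi}{\hat q\,\hat r}.$$

Let $\hat\Psi$ be the average of $\psi$ over the second group. Accept $S$ if, for some box $Q$,

$$|\hat\Psi|>K_1\bar\eta,\qquad\text{where }\bar\eta=\sqrt{\rho_s\rho_S}\;\eta. \tag{4}$$

Output the set $\hat E$ of pairs contained in an accepted set.

The null bias of $\psi$ is a product of two estimation errors. This principle comes from doubly robust inference [7, 18, 22], and dividing by a fitted density is related to interaction screening [23]. Here one of the two errors always belongs to the shortest side. This produces the geometric mean in (4), which the larger probability of a longer box offsets.

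**Computation:** Only integrals of dimension at most $k$ occur. The total running time is $p^{2k-1}\,\mathrm{poly}(n,\lambda/\kappa)$; see Appendix B.4.

## 5 Statistical Properties

**Notation:** Let $n^*$ be the least $n$ for which some estimator, efficient or not, is $\kappa$-correct with probability at least $3/4$ throughout $\mathcal P$. Define $n^*_{\rm ex}\le n^*$ in the same way for exact recovery over the subclass where all maximal interactions have strength at least $\kappa$. Proofs are in the Appendix.

**Theorem 3.** *Let $0<\beta\le1$. There is a constant $K_2$ such that the following holds for every $f\in\mathcal P$. If*

$$n\ge K_2\,\Gamma^{2k}\,\frac{W^k}{\kappa^2}\,\log\frac{p\lambda}{\kappa\varepsilon}, \tag{5}$$

*then, with probability at least $1-\varepsilon$, every accepted set lies in a maximal interaction, and every maximal interaction with $|\theta_A|\ge\kappa$ is accepted. In particular, $\hat E$ is $\kappa$-correct.*

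The bound is polynomial in $\lambda/\kappa$ for every $\beta>0$, and $\Gamma=1$ when $\beta>1/2$. Our second result gives lower bounds.

**Theorem 4.** *Let $\beta>0$, and let $L\ge L_0(\beta)$ for a sufficiently large $L_0(\beta)$.*

*(a) $n^*_{\rm ex}\ge c\,\lambda^{k(2+1/\beta)}\kappa^{-2}\log p$, even if all $B_u$ and $C_u$ are known.*

*(b) If $p\ge(\lambda/\kappa)^9$, then $n^*\ge c\,\lambda^6\kappa^{-2}/\log^4(\lambda/\kappa)$, however large $\beta$ is.*

The following corollaries combine the two theorems, with $L\ge L_0(\beta)$.

**Corollary 5.** *Suppose $1/2<\beta<1$ and $\lambda/\kappa$ is bounded by a fixed power of $p$. Then*

$$n^*\asymp n^*_{\rm ex}\asymp\frac{\lambda^{k(2+1/\beta)}\log p}{\kappa^2},$$

*and this sample size is attained in polynomial time. For $\beta=1$ the same holds up to a factor $\log^{2k}\lambda$.*

In this range, not knowing the $2p$ functions $B_u$ and $C_u$ costs only a constant factor in the worst case, or a logarithmic one when $\beta=1$.

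The setting analyzed in [20] is pairwise, with statistics in a Sobolev space of order two. A sufficiently large ball of that space lies between Hölder balls of exponents two and one, so both theorems apply.

**Corollary 6.** *Let $k=2$. Suppose $\beta\ge1$, or replace the Hölder ball by a sufficiently large Sobolev ball of order two. If $p\ge(\lambda/\kappa)^9$, then $n^*$ equals $\lambda^6/\kappa^2$ up to powers of $\log p$.*

**Discussion on Assumption 2:** The width need not be bounded. Take any pairwise model with Lipschitz statistics and base measures, coefficients in $[-1,1]$, edge strengths at least $\kappa$, and degree at most $d\ge2$. Its width is at most $d+1$, so Theorem 3 recovers its graph from

$$O\big(d^6\log^4(d)\,\kappa^{-2}\log(p/\kappa)\big)$$

samples. This is polynomial even for dense graphs with interactions of constant strength.

## 6 Connections to Ising Models and Parameter Estimation

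The polynomial rate depends on three things: the target is the graph, the statistic is continuous, and the statistic is scalar. None can be dropped.

**Proposition 7.** *For $\lambda\ge6$, each of the following tasks needs at least $e^{\lambda/2}/32$ samples to succeed with probability $3/4$, even with only two interacting variables.*

*(a) Estimating $|\theta_{12}|$, or estimating $B_1$ up to sign in $L^2$, to a sufficiently small constant accuracy over $\mathcal P$ with $L\ge L_0(\beta)$.*

*(b) Detecting an edge of unit strength in (1) when the statistic is known but has one jump.*

*(c) Detecting an edge with unit coefficient in a pairwise model of width $\lambda$ with a known $C^\infty$ statistic taking values in $[0,1]^2$.*

Part (b) is the familiar Ising obstruction. Part (a) shows that any uniform parameter error bound of the kind proved in [20] must contain constants exponential in $\lambda$. Part (c) shows that the scalar exponential family form does more than reduce the number of unknown functions. It prevents an interaction from being confined to a region that the distribution almost never visits.

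## 7 Conclusion

The graph of an Expxorcist model can be learned efficiently at every temperature, including when its parameters cannot be estimated from polynomially many samples. We found the optimal exponent of the width for $1/2<\beta\le1$ at every order, and for $\kappa$-correct recovery of pairwise models at every $\beta>1/2$. For $\beta\le1/2$, and for the remaining cases with $\beta>1$, our upper and lower bounds are polynomial but do not match. We have not optimized the running time, and we make no claim about estimating the joint density.

---

# Supplementary Material

We use the standard inequalities of Hoeffding, Azuma, Chernoff, Pinsker and Fano [2, 8], together with two elementary facts.

First, if $P'\propto e^hP$ and $|h|\le a$, then Hoeffding's lemma gives

$$\mathrm{KL}(P\|P')=\log\mathbb E_Pe^h-\mathbb E_Ph\le\min(2a,a^2/2). \tag{6}$$

Second, if $P$ and $P'$ have unnormalized densities $F$ and $F'$, then

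$$\mathrm{TV}(P,P')\le \frac{\int|F-F'|}{\int F}. \tag{7}$$

## A Conditional Densities at Low Temperature

### A.1 Proof of Lemma 1

Write $B=B_u$. By symmetry we may suppose that $b^*$ is the minimum. Since $B$ has variance one, its range has length at least two. Over a distance of at most $\ell$, it changes by at most $1/(4\lambda)$.

On the grid $\ell\mathbb Z\cap[0,1]$, choose $a$ with $B(a)\le b^*+1/(4\lambda)$. Among grid points where $B\ge b^*+1/\lambda$, let $a'$ be nearest to $a$. Such points exist next to a maximizer of $B$. Let $U$ be the interval between $a$ and $a'$.

Every point of $U$ is within $\ell$ of a grid point of $U$ other than $a'$. Therefore $B\le b^*+5/(4\lambda)$ on $U$. Also $B(a')-B(a)\ge3/(4\lambda)$, so $|U|>\ell$.

Bisect $U$ repeatedly, $J\ge1$ times, until the pieces have length in $(\ell/2,\ell]$. Then $2^J\le1/\ell$. In particular $J\le K\log\lambda$, and all endpoints are multiples of $\ell^2$.

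The means of $B$ on the two end pieces differ by at least $1/(4\lambda)$. For one end piece $I_0$, the mean therefore differs from the mean on $U$ by at least $1/(8\lambda)$. Its ancestors $I_1\subset\dots\subset I_J=U$ are windows, with $|I_j|>2^{j-1}\ell$. The means on $I_{j-1}$ and $I_j$ differ by $\pm D(B,I_j)$, so

$$\sum_{j=1}^J|D(B,I_j)|\ge\frac1{8\lambda}.$$

If $\beta<1$, some $j$ has $|D|\ge1/(16\lambda j^2)$, because $\sum j^{-2}<2$. For this window,

$$\frac{\lambda|I_j|^{\beta-1}}{D^2}\le256\lambda^3\,j^42^{-(j-1)(1-\beta)}\,\ell^{\beta-1}\le K\lambda^{2+1/\beta}.$$

If $\beta=1$, some $j$ has $|D|\ge1/(8\lambda J)$, and then $\lambda/D^2\le K\lambda^3\log^2\lambda$. The first inequality of (2) holds in both cases. ∎

### A.2 Proof of Lemma 2

On $[-L,L]^p$ we have $|\partial_uH|\le\lambda L^{k-1}$. Given $x_{-S}$, the function $H$ is affine in each $b_u$, $u\in S$. Its maximum over $\prod_{u\in S}[\min B_u,\max B_u]$ is thus attained at a vertex. Some fixed vertex $(b_u^*)$ is a maximizer with probability at least $2^{-k}$ over $X_{-S}$. Apply Lemma 1 to each $b_u^*$ to obtain $Q$.

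On $I_u$, the values of $B_u$ lie in an interval of length $2/\lambda$. So the exponent in (1) oscillates on $Q$ by at most $k(2L^{k-1}+2L)\le M$.

Whenever $(b_u^*)$ is a maximizer, the same estimate shows that the exponent on $Q$ is within $M$ of its maximum over $[0,1]^S$. The maximum of a density on the unit cube is at least one. Hence the conditional density of $X_S$ is then at least $e^{-M}$ on $Q$. Integrating gives the claim. ∎

## B Statistical Properties

Fix $S$ and $Q$, and put $I_u=[0,1]$ for $u\notin S$. Conditionally on which observations are kept, $N$ is fixed and the kept observations are independent copies of $Y$.

In rescaled coordinates write $B_u=\bar b_u+b_u(y_u)$ and $C_u=\bar c_u+c_u(y_u)$, where $b_u$ and $c_u$ integrate to zero. Their Hölder seminorms are at most $L|I_u|^\beta$.

Up to a constant, the exponent of (1) expands into two kinds of terms. The term $c_u$ has *support* $\{u\}$. For $A'\subseteq A$, the term

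$$\theta_A\prod_{u\in A\setminus A'}\bar b_u\prod_{u\in A'}b_u$$

has support $A'$. Let $F^{\rm top}$ be the sum of the terms whose support contains $S$, and put $\tau=\|F^{\rm top}\|_\infty$. Let $F^T$ be the sum of the remaining terms whose support meets $T$. For $T\in\{\{s\},S\}$, the true conditional density of $Y_T$ given $Y_{-T}$ is proportional to $\exp(F^T+F^{\rm top})$.

### B.1 Accuracy of the fitted conditionals

We first record a form of Bernstein's theorem on absolutely convergent Fourier series [11].

**Lemma 8.** *If $\int_0^1g=0$ and $[g]_\beta\le a$, there is $\tilde g=\sum_{j=1}^m\tilde g_j\cos(\pi jy)$ with*

$$\|g\|_\infty,\|\tilde g\|_\infty\le a,\qquad\|g-\tilde g\|_\infty\le Ka\zeta,\qquad\sum_j|\tilde g_j|\le Ka\Gamma.$$

*Proof.* Extend $g$ evenly with period two, which preserves its seminorm. Let $\tilde g$ be its Fejér mean of order $m$. The first bounds hold because $g$ has a zero and the Fejér kernel is a probability density.

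For $|t|\le1$ the kernel is at most $K\min(m,1/(mt^2))$, while $|g(y+t)-g(y)|\le a|t|^{\beta/2}$. Integration gives the second bound.

Let $g_j$ be the cosine coefficients of $g$. Parseval's identity for $g(\cdot+h)-g(\cdot-h)$, with $h=2^{-i-2}$, gives

$$\sum_{2^i\le j<2^{i+1}}g_j^2\le Ka^22^{-2i\beta}.$$

By Cauchy–Schwarz, the sum of $|g_j|$ over this block is at most $Ka2^{i(1/2-\beta)}$. Sum over $2^i\le m$ and use $|\tilde g_j|\le|g_j|$. ∎

Let $\mathcal L_T(\alpha)$ be the expected KL divergence from the true conditional density of $Y_T$ to $f_\alpha$. It differs from the objective in (3) by a constant.

**Lemma 9.** *For a suitable $K_0$, with probability at least $1-\varepsilon/3$, all fits satisfy*

$$\mathcal L_T(\hat\alpha_T)\le K(\tau^2+\rho_T\eta).$$

*Proof.* **(a) Approximation.** In $F^T$, replace every $b_u$ and $c_u$ by its approximation from Lemma 8. The result has the form $g_{\alpha^*}$. Each term of $F^T$ contains a factor $b_u$ or $c_u$ with $u\in T$, and each $A$ produces at most $2^k$ terms. Hence

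$$\|\alpha^*\|_1\le K\Gamma^k\sum_{u\in T}|I_u|^\beta\Big(1+\sum_{A\ni u}|\theta_A|\Big)\le K_0\Gamma^k\rho_T,$$

which fixes $K_0$. Replacing the factors one at a time gives, in the same way, $\|g_{\alpha^*}-F^T\|_\infty\le K\rho_T\zeta$.

Apply (6) with $a=\tau+K\rho_T\zeta$. Use the quadratic bound if $\tau$ is the larger summand, and the linear bound otherwise. This gives $\mathcal L_T(\alpha^*)\le K(\tau^2+\rho_T\zeta)$.

**(b) Optimization.** Let $\alpha_i$ be the $i$th iterate, and let $v_i$ be the gradient of the loss of the $i$th observation at $\alpha_i$. Each coordinate of $v_i$ is a conditional mean of some $\phi$ minus its observed value. Thus $\|v_i\|_\infty\le2$.

Exponential weights with $d$ experts, $N$ rounds and losses in $[0,1]$ has regret at most $\sqrt{(N/2)\log d}$ [5, Theorem 2.2]. Taking the vertices of the $\ell_1$ ball as experts gives

$$\sum_{i=1}^N\langle v_i,\alpha_i-\alpha^*\rangle\le2R_T\sqrt{2N\log(2|\Phi_T|)}.$$

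We convert this to a risk bound as in [4]. By convexity,

$$\mathcal L_T(\hat\alpha_T)-\mathcal L_T(\alpha^*)\le\frac1N\sum_{i=1}^N\langle\nabla\mathcal L_T(\alpha_i),\alpha_i-\alpha^*\rangle.$$

The quantities $\langle\nabla\mathcal L_T(\alpha_i)-v_i,\alpha_i-\alpha^*\rangle$ are martingale differences bounded by $8R_T$. There are at most $p^k\ell^{-4k}$ pairs $(S,Q)$. The logarithms of this number and of $2|\Phi_T|$ are at most $K\Lambda$.

Azuma's inequality and a union bound now show that, with the stated probability, every excess risk is at most $KR_T\sqrt{\Lambda/N}$. Adding the bound from (a) completes the proof. ∎

### B.2 Bias of the test statistic

Hold the fits fixed. Let $q$ be the true conditional density of $Y_s$ given $Y_{-s}$, and let $r$ be that of $Y_{S\setminus s}$ given $Y_{-S}$. Let $\nu$ be the law under which $Y_{-S}$ has its true distribution and $Y_S$ is independent and uniform. Then $Y$ has density $qr$ with respect to $\nu$. Write $\nu[\cdot]$ for expectation under $\nu$, and define

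$$h_1^2=\nu\big[r(\sqrt q-\sqrt{\hat q})^2\big],\qquad h_2^2=\nu\big[(\sqrt r-\sqrt{\hat r})^2\big].$$

Squared Hellinger distance is at most KL divergence, and marginalization decreases KL divergence. On the event of Lemma 9, therefore,

$$h_1\le K(\tau+\sqrt{\rho_s\eta}),\qquad h_2\le K(\tau+\sqrt{\rho_S\eta}). \tag{8}$$

Write $\langle F\rangle$ for the average of a function $F$ over an orbit, and put $\mu=\langle\chi F^{\rm top}\rangle$. Note that $|\mu|\le\tau$. The next lemma needs neither upper nor lower bounds on $q$ and $r$, so it applies to every box.

**Lemma 10.** $\ \big|\mathbb E\psi(Y)-\nu[\omega\mu]\big|\le K\big(h_1^2+h_1h_2+\tau(h_1^2+h_2^2)\big).$

*Proof.* If $F$ does not depend on some coordinate in $S$, then $\langle\chi F\rangle=0$. Set

$$a_1=\sqrt{q/\hat q},\qquad a_2=\sqrt{r/\hat r},\qquad\xi=(a_1-1)a_2,\qquad e=a_2-1.$$

Apart from $F^{\rm top}$, each term of $\log q-\log\hat q$ omits a coordinate in $S$. In particular, the normalizers omit $y_s$. Thus

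$$\mu=2\langle\chi\log a_1\rangle. \tag{9}$$

Both $\nu$ and $\omega$ are invariant under the shifts defining the orbits. Hence $\mathbb E\psi=\nu[\omega\langle\chi a_1^2a_2^2\rangle]$.

Let $\bar\xi$ and $\bar e$ be the maxima of $|\xi|$ and $|e|$ on an orbit, and put $z=\bar\xi+\bar e$. We have

$$a_1^2a_2^2=a_2^2+2\xi+2\xi e+\xi^2 .$$

Since $a_2$ does not depend on $y_s$, it follows that

$$\big|\langle\chi a_1^2a_2^2\rangle-2\langle\chi\xi\rangle\big|\le2\bar\xi z.$$

Suppose $z\le1/4$. Then $a_2\ge3/4$ and $|a_1-1|=|\xi|/a_2\le1/3$ on the orbit. Taylor expansion gives $|\log a_1-\xi|\le K\bar\xi z$. By (9), $|\mu-2\langle\chi\xi\rangle|\le K\bar\xi z$.

Suppose instead that $z>1/4$. Then $|\langle\chi\xi\rangle|\le4\bar\xi z$ and $|\mu|\le16\tau z^2$.

In both cases,

$$\big|\langle\chi a_1^2a_2^2\rangle-\mu\big|\le K(\bar\xi z+\tau z^2). \tag{10}$$

The definition of $\omega$ gives $\nu[\omega\bar\xi^2]\le2^k\nu[\omega\xi^2]\le2^kc_0^{-2}h_1^2$. Similarly, $\nu[\omega\bar e^2]\le2^kc_0^{-1}h_2^2$. Multiply (10) by $\omega$, integrate, and apply Cauchy–Schwarz. ∎

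### B.3 Proof of Theorem 3

We have $|\psi|\le c_0^{-2}$, and the second group is independent of the fits. Hoeffding's inequality and a union bound show that, with probability at least $1-\varepsilon/3$, all tests satisfy

$$|\hat\Psi-\mathbb E\psi|\le K\sqrt{\Lambda/N}\le K\bar\eta. \tag{11}$$

We work on this event and that of Lemma 9.

**(a) No false acceptance.** Suppose $S$ lies in no maximal interaction. Then $F^{\rm top}=0$ on every box. By (8), Lemma 10 and (11),

$$|\hat\Psi|\le K(\rho_s\eta+\bar\eta)\le K_1\bar\eta .$$

This fixes $K_1$, independently of $K_2$ and $\lambda_0$. The set $S$ is not accepted.

**(b) A box with enough observations.** Let $S$ be a maximal interaction with $|\theta_S|\ge\kappa$. Take $Q$ from Lemma 2, and put $D_u=D(B_u,I_u)$ and $\Delta=\prod_{u\in S}|D_u|$.

Since $W\ell\ge c$, condition (5) gives $n\,\mathbb P(X_S\in Q)\ge cK_2\Lambda$. For large $K_2$, Chernoff's inequality shows that

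$$N\ge cn\prod_{u\in S}|I_u|$$

for all such $S$ simultaneously, with probability at least $1-\varepsilon/3$. We work on this event too.

The values $\rho_s$ and $\rho_S$ can be attained at distinct indices, and every $\rho_u\ge1/(8L)$. Hence $\rho_s\rho_S\le K\prod_{u\in S}\rho_u$. Using (2), (5), $\rho_S\le\lambda$ and $\zeta\le\kappa\lambda^{-k-2}$, we obtain

$$\frac{\bar\eta}{\kappa\Delta}\le K\Gamma^k\Big(\frac{\Lambda}{n\kappa^2}\prod_{u\in S}\frac{\lambda|I_u|^{\beta-1}}{D_u^2}\Big)^{1/2}+\frac{\lambda\zeta}{\kappa\Delta}\le\frac K{\sqrt{K_2}}+\frac{K\log^{2k}\lambda}{\lambda}. \tag{12}$$

By increasing $K_2$ and $\lambda_0$, we can make this smaller than any prescribed constant, and in particular smaller than one.

**(c) Detection.** Maximality gives $F^{\rm top}=\theta_S\prod_{u\in S}b_u$. Therefore

$$\nu[\mu]=\nu[\chi F^{\rm top}]=\theta_S\prod_{u\in S}D_u .$$

On this box $|D_u|\le\|b_u\|_\infty\le2/\lambda$. Together with $|S|\ge2$, $|\theta_S|\le\lambda$ and (2), this yields

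$$\Delta\le\frac4{\lambda^2},\qquad\tau\le\frac4\lambda,\qquad\tau\le K|\theta_S|\Delta\log^{2k}\lambda. \tag{13}$$

By (12) and (13), $\rho_S\eta=\sqrt{\rho_S/\rho_s}\,\bar\eta\le K\lambda^{-3/2}$. So (8) gives

$$h_1,h_2\le K\lambda^{-3/4},\qquad h_1^2+h_1h_2\le K(\bar\eta+\tau\lambda^{-3/4}).$$

It remains to account for trimming. Lemma 2 implies $q,r\ge e^{-M}=4c_0$. If $\omega=0$ on an orbit, then at one of its points either $r(\sqrt q-\sqrt{\hat q})^2\ge4c_0^2$ or $(\sqrt r-\sqrt{\hat r})^2\ge c_0$. Thus $\nu[1-\omega]\le K(h_1^2+h_2^2)$, and

$$|\nu[\omega\mu]-\nu[\mu]|\le K\tau(h_1^2+h_2^2).$$

Combining these bounds with Lemma 10 and (11) gives

$$\Big|\hat\Psi-\theta_S\prod_{u\in S}D_u\Big|\le K(\bar\eta+\tau\lambda^{-3/4}).$$

For large $K_2$ and $\lambda_0$, (12) and (13) make the right side at most $|\theta_S|\Delta/2$. They also give $K_1\bar\eta<|\theta_S|\Delta/2$. Hence (4) holds and $S$ is accepted. ∎

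### B.4 Running time and quadrature

There are at most $p^k\ell^{-4k}$ tests, each with at most $Kp^{k-1}m^k$ features. Every $g_\alpha$ is $KmR_T$-Lipschitz. A uniform grid of mesh $c/(mn(1+R_T))$, in at most $k$ dimensions, therefore computes gradients to additive error $1/n$. It computes the normalizers and $\hat r$ to relative error $1/n$. This gives the stated running time.

The gradient errors add at most $KR_T/n$ to the bound in Lemma 9. The other errors multiply $\hat q$ and $\hat r$ by functions of $y_{-s}$ equal to $1+O(1/n)$. They preserve (9) and add $O(1/n)$ to $h_1$ and $h_2$. Lemma 10 does not use normalization of the fits. Since $\rho_T\eta\ge c/\sqrt n$, (8) still holds, and so does Theorem 3.

## C Lower Bounds

For a nonconstant function $b$ on $[0,1]$ with mean $\bar b$ and standard deviation $\sigma$, we use the statistic $B=(b-\bar b)/\sigma$. Substituting $b=\bar b+\sigma B$ puts the scalar models below in the form (1).

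### C.1 Proof of Theorem 4(a)

Take $b(x)=(2x-1)_+^\beta$. Then $\|B\|_{(\beta)}\le L_0$ and $\bar b,\sigma\le1/2$. Let $P_0$ have density proportional to $\exp\{-\frac\lambda2\sum_ub(x_u)\}$. For $|A|=k$, put

$$P_A\propto e^{-Z_A}P_0,\qquad Z_A=\kappa\sigma^{-k}\prod_{u\in A}b(x_u).$$

The width of $P_A$ is at most $\lambda/4+\sigma^{-k}\le\lambda$. Its only maximal interaction is $A$, with $\theta_A=-\kappa$.

Under $P_0$ the coordinates are independent, and each has normalizer at least $1/2$. Thus

$$\mathbb E_0b(X_u)^2\le\int_0^1v^{2\beta}e^{-\lambda v^\beta/2}\,dv\le K\lambda^{-2-1/\beta}.$$

Moreover $Z_A\ge0$ and $P_0(Z_A=0)\ge1/2$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(P_A\|P_0)\le\frac{\mathrm{Var}_0(e^{-Z_A})}{(\mathbb E_0e^{-Z_A})^2}\le4\mathbb E_0Z_A^2\le K\kappa^2\lambda^{-k(2+1/\beta)}.$$

The $\binom pk\ge p\ge4$ graphs are distinct. By Fano's inequality, error probability at most $1/4$ requires $n\max_A\mathrm{KL}(P_A\|P_0)\ge\frac14\log p$. ∎

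### C.2 Proof of Theorem 4(b)

We first disguise an edge of strength $\kappa$ as a much weaker edge between linear statistics. We then imitate that weak edge by many undetectable common neighbors. The second step adapts a mixture construction from high-dimensional inference [3, 15].

Put $z=\lambda/\kappa$ and $t=20\log z$. Fix a nonzero $C^\infty$ function $g:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$, and let $\sigma_0$ be its standard deviation. If $t>\sigma_0\lambda/2$, the claim follows from part (a). So assume $t\le\sigma_0\lambda/2$ and $n\le c\lambda^6/(\kappa^2t^4)\le z^6$.

**(a) A model with the edge.** The function $b(x)=g(x)+2tx/\lambda$ has standard deviation $\sigma\in[\sigma_0/2,2\sigma_0]$. Its standardization has Hölder norm at most $L_0$. Define

$$P_1\propto\exp\Big\{-\frac\lambda2\big(b(x_1)+b(x_2)\big)-\frac{\kappa}{\sigma^2}b(x_1)b(x_2)\Big\}.$$

This model has width at most $\lambda/2+K\le\lambda$, and $\theta_{12}=-\kappa$. Put

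$$\vartheta=\frac{4\kappa t^2}{\sigma^2\lambda^2}\le4,\qquad P_*\propto\exp\{-t(x_1+x_2)-\vartheta x_1x_2\}.$$

The two unnormalized densities agree when $x_1,x_2\le1/2$ and are at most $e^{-t/2}$ elsewhere. Their integrals are at least $c/t^2$. By (7),

$$\mathrm{TV}(P_1^n,P_*^n)\le Knt^2e^{-t/2}\le Kt^2z^{-4}. \tag{14}$$

**(b) Models without the edge.** Let $d=\lfloor\lambda^2/\vartheta\rfloor$ and $w=\sqrt{\vartheta/d}$. Then

$$1\le d\le z^4,\qquad dw\le\lambda,\qquad w^2\le\frac{2\vartheta^2}{\lambda^2}\le\frac{K\kappa^2t^4}{\lambda^6}.$$

For small $c$, this gives $nw^2\le1$.

Put $B_0(x)=\sqrt{12}(x-\frac12)$ and $a=w(x_1-x_2)$. For a $d$-element set $U\subseteq\{3,\dots,p\}$, define

$$P_U\propto\exp\Big\{-t(x_1+x_2)-\frac\vartheta2(x_1^2+x_2^2)+a\sum_{u\in U}B_0(x_u)\Big\}.$$

This has the form (1), with all statistics equal to $B_0$ and $C_1(x)=C_2(x)=-\vartheta x^2/2$. Its width is at most $(t+2dw)/\sqrt{12}\le\lambda$. Thus $P_U\in\mathcal P$, and its graph does not contain $\{1,2\}$.

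Let $\varphi(a)=\log\int_0^1e^{aB_0}$. Jensen's inequality and Hoeffding's lemma give $0\le\varphi(a)\le3a^2/2$. By symmetry, $\varphi(a)=a^2/2+O(a^4)$. Define the probability law $P_U'$ by

$$\frac{dP_U'}{dP_*}=\prod_{u\in U}e^{aB_0(x_u)-\varphi(a)}.$$

Since $dw^2=\vartheta$, the density of $P_U$ relative to $P_U'$ is proportional to $\exp\{d\,(\varphi(a)-a^2/2)\}$. The exponent is $O(w^2)$. By (6) and Pinsker's inequality,

$$\mathrm{TV}\big(P_U^n,(P_U')^n\big)\le K\sqrt{nw^4}\le K/\lambda. \tag{15}$$

**(c) Mixing over the neighbors.** Take $d$ disjoint blocks of size $\lfloor(p-2)/d\rfloor\ge p/(2d)$ in $\{3,\dots,p\}$. Form $U$ by choosing one index uniformly and independently from each block. For two such sets $U$ and $\tilde U$,

$$\mathbb E_*\Big[\frac{dP'_U}{dP_*}\frac{dP'_{\tilde U}}{dP_*}\Big]=\mathbb E_*\,e^{|U\cap\tilde U|(\varphi(2a)-2\varphi(a))}\le e^{6w^2|U\cap\tilde U|}.$$

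For independent $U$ and $\tilde U$, the overlap is binomial with success probability at most $2d/p$. Using $nw^2\le1$, we get

$$1+\chi^2\big(\mathbb E_U(P_U')^n\,\big\|\,P_*^n\big)\le(1+2e^6d/p)^d\le\exp(2e^6/z). \tag{16}$$

For large $\lambda_0$, (14)–(16) give $\mathrm{TV}(P_1^n,\mathbb E_UP_U^n)<1/2$. A successful estimator must output $\{1,2\}$ with probability at least $3/4$ under $P_1$, and with probability at most $1/4$ under every $P_U$. This is impossible. ∎

### C.3 Proof of Proposition 7

Take $g$ as in C.2. Fix a $C^\infty$ function $b:[0,1]\to[0,1]$ equal to zero on $[0,1/4]$ and to one on $[1/2,1]$. For each task we give two log densities, up to normalization, indexed by $i\in\{0,1\}$.

**(a)** Put $b_i=b+ig$ and use

$$-\frac\lambda2\big(b_i(x_1)+b_i(x_2)\big)-b_i(x_1)b_i(x_2).$$

Here $|\theta_{12}|=\mathrm{Var}(b_i)$. The two values differ by a fixed amount, because $\mathrm{Cov}(b,g)\ge0$ and $\mathrm{Var}(g)>0$. The standardized statistics also differ by a fixed amount up to sign, since only one of them is constant on $[1/2,1]$.

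**(b)** Put $v(x)=\mathbf 1\{x>1/2\}$ and use

$$-\frac\lambda2\big(v(x_1)+v(x_2)\big)-4i\,v(x_1)v(x_2).$$

After standardization, $\theta_{12}=-i$.

**(c)** With sufficient statistic $(b,g)$, use

$$-\frac\lambda2\big(b(x_1)+b(x_2)\big)-i\,g(x_1)g(x_2).$$

All widths are at most $\lambda/2+3\le\lambda$. In each pair, the unnormalized densities agree on $[0,1/2]^2$, equal one on $[0,1/4]^2$, and lie in $[0,e^{-\lambda/2}]$ outside $[0,1/2]^2$. By (7), their total variation distance is at most $16e^{-\lambda/2}$. Success at the task distinguishes the pair with probability $3/4$, which requires $16ne^{-\lambda/2}\ge1/2$. ∎
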